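# Localized approximation with one hidden layer of arbitrary neurons: the exact tolerance and the cost of going below it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chui, Li, and Mhaskar proved that a bounded number of Heaviside neurons in one hidden layer cannot approximate the characteristic function of a cube in $\mathbf R^s$, $s\ge2$, arbitrarily well in the mean. We let each neuron evaluate an arbitrary function of $r<s$ linear forms, and find the smallest pointwise error that a bounded number of such neurons can achieve outside sets of arbitrarily small measure. It is the error of best approximation of the Boolean AND function by polynomials of degree $r$. For ordinary neurons it equals $1/2-1/(2s)$. For a smaller tolerance $\eta$, the number of neurons needed to reduce the integrated excess error to $\varepsilon$ grows like a power of $\log(1/\varepsilon)$. We determine this power for all $s$ and $r$ and all but finitely many $\eta$.

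## 1. Introduction

Networks with one hidden layer are universal approximators, but they have difficulty in isolating a region of the input space. With the Heaviside activation, they cannot represent the characteristic function of a cube [1]. Chui, Li, and Mhaskar [3, Theorem 2.2] proved that this function is not even a local $L^1$ limit of such networks of bounded size, whereas $2s+1$ neurons in two hidden layers suffice. In [4] they showed that the obstruction remains when every neuron has its own activation function. For continuous sigmoidal activations, van Nuland [12] showed that a smoothed AND function cannot be approximated uniformly on the whole space. Mean-error lower bounds with unrestricted weights are also known for Sobolev classes [10], including neurons that depend on several linear forms [6], and for individual functions in high dimension [5, 15].

A lower bound for the mean error leaves open whether the error is merely a small ripple spread over a large set. Our purpose is to find out what happens when errors up to a fixed size $\eta$ are forgiven. We determine exactly which $\eta$ can be reached by networks of bounded size. Below this threshold we determine the necessary size up to a doubly logarithmic factor, and in two families of cases up to a constant factor. The lower bounds restrict neither the weights nor the activation functions. The results are stated in §2, the lower bounds are proved in §3, and the networks are constructed in §4.

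Several ideas are borrowed. Eldan and Shamir [5] exploited the concentration of the Fourier transform of a windowed network near a union of lines. Turning a dual polynomial into a test function is the principle of Sherstov's pattern matrix method [14]. We also use the farthest-point ordering of Gonzalez [7] and a cubature modeled on Gordon's blending method [8].

## 2. Localized approximation within a tolerance

Let $1\le r<s$, $Q:=[-1,1]^s$, and $K:=[-2,2]^s$. Lebesgue measure is denoted by $\lambda$, the characteristic function of $Q$ by $\chi_Q$, and $\max(t,0)$ by $t_+$. A *neuron of rank $r$* is a function $g(Ax)$, where $A$ is a real matrix with $r$ rows and $g:\mathbf R^r\to\mathbf R$ is any Borel function. We write $\mathcal R_{m,r}$ for the class of networks

$$P(x)=\sum_{k=1}^m g_k(A_kx).\tag{2.1}$$

For every Borel activation $\sigma$, the class $\mathcal R_{m,1}$ contains the class $\Pi_{m,\sigma}$ of sums $\sum_{k=1}^m c_k\sigma(w_k\cdot x+b_k)$. A single neuron of rank $r$ can simulate a network of any depth whose first layer has $r$ ordinary neurons.

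**Definition 2.1.** Networks of rank $r$ provide *localized approximation within the tolerance* $\eta\ge0$ if, for some $m$ and some sequence $\{P_n\}\subset\mathcal R_{m,r}$,

$$\lambda\{x\in K':|\chi_Q(x)-P_n(x)|>\eta\}\to0$$

for every compact set $K'$.

The property studied in [3] is local $L^1$ convergence of $P_n$ to $\chi_Q$. It implies the present property for every $\eta>0$.

On $\{-1,1\}^s$, let AND equal $1$ at $(1,\dots,1)$ and $0$ elsewhere, and put

$$E_k:=\min_{\deg p\le k}\ \max_{z\in\{-1,1\}^s}|\mathrm{AND}(z)-p(z)|.$$

By symmetrization, $p$ may be taken to be a polynomial in the number $j\in\{0,\dots,s\}$ of positive coordinates. The error of $j/s-(s-1)/(2s)$ equioscillates at $j=0,s-1,s$, so

$$E_1=\frac12-\frac1{2s}.$$

Also $E_{s-1}=2^{-s}$ and $E_s=0$. The numbers $E_0,\dots,E_s$ decrease strictly. Otherwise the alternation theorem would give a polynomial of degree $k$ with alternating signs at $k+2$ of the points $0,\dots,s-1$.

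Throughout, $c$ and $C$ denote positive constants that depend only on fixed parameters such as $s$ and $\eta$, and never on the network or on $\varepsilon$.

**Theorem 2.2.** *Networks of rank $r$ provide localized approximation within the tolerance $\eta$ if and only if $\eta\ge E_r$. If $0\le\eta<E_r$, then every $P\in\mathcal R_{m,r}$ satisfies*

$$\lambda\{x\in K:|\chi_Q(x)-P(x)|>\eta\}\ge e^{-Cm}.\tag{2.2}$$

In particular, no ordinary network with one hidden layer, of any size and with any activations, is closer to $\chi_Q$ in $L^\infty(K)$ than

$$\frac1s\sum_{j=1}^s\chi_{[-1,1]}(x_j)-\frac{s-1}{2s}.$$

To measure the cost of a smaller tolerance, let $N_r(\eta,\varepsilon)$ be the least $m$ for which some $P\in\mathcal R_{m,r}$ satisfies

$$\int_K\big(|\chi_Q-P|-\eta\big)_+\,d\lambda\le\varepsilon .\tag{2.3}$$

We write $L:=\log(1/\varepsilon)$.

**Theorem 2.3.** *Let $1\le r<d\le s$ and $E_d<\eta<E_{d-1}$, and put*

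$$\kappa:=\begin{cases}d&\text{if } r=1\text{ and } d\text{ is even},\\ d-r&\text{otherwise.}\end{cases}\tag{2.4}$$

*Then, for all sufficiently small $\varepsilon$,*

$$cL^\kappa\le N_r(\eta,\varepsilon)\le CL^\kappa\log L.\tag{2.5}$$

*Moreover:*

(i) *The factor $\log L$ can be omitted if $r=1$ and $d$ is even, and also if $2d\le3r$.*

(ii) *For $r=1$, (2.5) remains true if only networks in $\Pi_{m,\sigma}$ are admitted, where $\sigma(t)=t_+$ or $\sigma$ is any bounded Borel function with $\sigma(-\infty)=0$ and $\sigma(\infty)=1$.*

For example, in the plane $N_1(\eta,\varepsilon)$ has the exact order $L^2$ for $0<\eta<1/4$. If $r\ge2$ and $E_{r+1}<\eta<E_r$, the exact order is $L$. By Markov's inequality, applied with a slightly smaller tolerance, the exponential order in (2.2) is then best possible.

The integer $d$ is the approximate degree of AND. For fixed $\eta\in(0,1/2)$ it has order $\sqrt s$, by a theorem of Nisan and Szegedy [11].

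The lower bound in (2.5) will be proved for all $0\le\eta<E_{d-1}$. We do not claim that it is sharp at the finitely many values $\eta=E_d$, which include $\eta=0$. We also leave open whether $\log L$ can always be omitted.

## 3. Proofs of the lower bounds in §2

In this section $r<d\le s$, $0\le\eta<E_{d-1}$, and $P$ is a network (2.1) satisfying one of two conditions:

(a) inequality (2.3) holds, in which case we put $\varepsilon':=\varepsilon$;

(b) $\lambda\{x\in K:|\chi_Q-P|>\eta\}\le\varepsilon$, in which case we put $\varepsilon':=4^{m+1}\varepsilon$.

We translate so that $Q=[0,2]^s$ and $K=[-1,3]^s$. Let $B(a)$ be the closed ball of radius $a$ about the origin. For a measure $\mu$, let $\hat\mu(\xi):=\int e^{-ix\cdot\xi}d\mu(x)$, and let $\|\mu\|$ be its total variation.

Choose an $r$-dimensional subspace $V_k$ containing the rows of $A_k$. Let $\pi_k$ be the orthogonal projection onto $V_k^\perp$, and let $V:=\bigcup_kV_k$.

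We fix an even smooth function $\omega$, with $0\le\omega\le1$, which equals $1$ on $B(1/4)$, is supported in $B(1/2)$, and satisfies $|\hat\omega(\xi)|\le Ce^{-c\sqrt{|\xi|}}$. A cutoff function of Gevrey class $2$ has these properties [9, §§1.3–1.4]. Put

$$\tilde P:=\max(-2,\min(2,P)),\qquad P^*:=\omega\tilde P .$$

In both cases (a) and (b),

$$|P^*|\le2,\qquad\int_{B(1/4)}\big(|\chi_Q-P^*|-\eta\big)_+\le\varepsilon'.\tag{3.1}$$

We first show that, despite the truncation, the spectrum of $P^*$ stays near $V$.

**Proposition 3.1.** *If $\operatorname{dist}(\xi,V)\ge W>0$, then $|\widehat{P^*}(\xi)|\le C\big(\varepsilon'+me^{-c\sqrt{W/m}}\big)$.*

*Proof.* Let $\nu_k$ be the image, under $x\mapsto\pi_kx/(2m)$, of the probability measure with density proportional to $\omega*\omega$. It is carried by $V_k^\perp\cap B(1/(2m))$, and

$$0\le\hat\nu_k(\zeta)\le\min\big(1,Ce^{-c\sqrt{|\pi_k\zeta|/m}}\big).$$

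The measure $D:=(\delta_0-\nu_1)*\dots*(\delta_0-\nu_m)$ is supported in $B(1/2)$, and $0\le1-\hat D\le\min(1,\sum_k\hat\nu_k)$.

Put $\Theta(x):=\omega(x)e^{-ix\cdot\xi}$, so that $\widehat{P^*}(\xi)=\int\tilde P\Theta$. Splitting the following integral at $|\zeta+\xi|=W/2$, we get

$$\|\Theta-\Theta*D\|_\infty\le\int|\hat\omega(\zeta+\xi)|\,(1-\hat D(\zeta))\,d\zeta\le Cme^{-c\sqrt{W/m}}.$$

Both functions are supported in $B(1)\subset K$. It therefore suffices to show that $|\int\tilde P\,(\Theta*D)|\le C\varepsilon'$.

For $y_k\in V_k^\perp$, the $k$th neuron is invariant under translation by $y_k$. Hence, for every $x$,

$$\sum_{S\subset\{1,\dots,m\}}(-1)^{|S|}P\Big(x+\sum_{k\in S}y_k\Big)=0.\tag{3.2}$$

In case (a), $P$ is integrable on $K$. Integrating (3.2) against $\Theta(x)\,dx\prod d\nu_k(y_k)$ gives $\int P\,(\Theta*D)=0$. The claim follows because $\int_K|P-\tilde P|\le\varepsilon$ and $\|\Theta*D\|_\infty\le\|\hat\omega\|_1$.

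In case (b), fix $y_k\in\operatorname{supp}\nu_k$ and replace $P$ by $\tilde P$ in (3.2). The resulting sum is bounded by $2^{m+1}$, and it vanishes for all $x\in B(1/2)$ outside a set of measure at most $2^m\varepsilon$. The same integration gives the bound $2\cdot4^m\varepsilon\le\varepsilon'$. □

Now put $J:=L/(14s)$ and $W:=e^{J/2}$. Through Proposition 3.4 we assume that $J$ is large and that

$$\varepsilon'\le e^{-7sJ},\qquad m\le J^s.\tag{3.3}$$

The symbol $o(1)$ refers to $J\to\infty$ and is uniform in $P$. Suppose that $\Theta\in L^1$, that $\|\hat\Theta\|_1\le Ce^{6sJ}$, and that $\hat\Theta$ vanishes within distance $W$ of $V$. Then Proposition 3.1 and Fourier inversion give

$$\int P^*\Theta=o(1).\tag{3.4}$$

Next we produce functions with which $P^*$ must correlate. By finite-dimensional duality, there is a function $\psi$ on $\{-1,1\}^s$ such that

$$\psi(z)=\sum_{|S|\ge d}c_S\prod_{j\in S}z_j,\qquad\sum_z|\psi(z)|=1,\qquad\psi(1,\dots,1)=E_{d-1}.$$

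Given an odd function $h$ with $th(t)\ge0$ and $\int|h|=1$, define, for almost all $x$,

$$\Phi(x):=2^s\psi(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_s)\prod_{j}|h(x_j)|
=2^s\sum_{|S|\ge d}c_S\prod_{j\in S}h(x_j)\prod_{j\notin S}|h(x_j)|.\tag{3.5}$$

Then $\|\Phi\|_1=1$, and the integral of $\Phi$ over the positive orthant is $E_{d-1}$. If a function $\Phi$ with these two properties is supported in $B(1/4)$ and bounded by $Ce^{6sJ}$, then (3.1) gives

$$\int P^*\Phi\ge E_{d-1}-\eta-o(1).\tag{3.6}$$

**Proposition 3.2.** *Under (3.3), $m\ge cJ^{d-r}$.*

*Proof.* In (3.5) take $h(t)=\frac12\operatorname{sgn}t$ on $[-1,1]$ and $h=0$ elsewhere. Both $h$ and $|h|$ are $L^1$ limits of Schwartz functions with compactly supported Fourier transforms. Since $\int h=0$, the supports may be chosen to avoid $0$ in the case of $h$. Substituting such functions in the last expression in (3.5), we obtain $b\ge1$ and a Schwartz function $\Psi$ such that $\|\Phi-\Psi\|_1\le(E_{d-1}-\eta)/4$ and $\hat\Psi$ is supported in

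$$\Omega_b:=\{\xi:\ |\xi_j|\le b\text{ for all }j,\ \ |\xi_j|\ge1/b\text{ for at least }d\text{ indices }j\}.$$

Here $b$ and $\Psi$ do not depend on $J$ or $P$.

For $t\in[J,2J]^s$ let $\Lambda_t:=\operatorname{diag}(e^{t_1},\dots,e^{t_s})$ and $\Phi_t(x):=(\det\Lambda_t)\Phi(\Lambda_tx)$, and define $\Psi_t$ likewise. Suppose that $\Lambda_t\Omega_{2b}$ misses $V$. Then the support of $\hat\Psi_t$ is at distance at least $e^J/(2b)>W$ from $V$. Applying (3.6) to $\Phi_t$ and (3.4) to $\Psi_t$, we get

$$E_{d-1}-\eta\le2\|\Phi_t-\Psi_t\|_1+o(1)\le\tfrac12(E_{d-1}-\eta)+o(1),$$

which is false for large $J$. Thus the $m$ sets $T_k:=\{t\in[J,2J]^s:\Lambda_t\Omega_{2b}\cap V_k\ne\emptyset\}$ cover $[J,2J]^s$. It remains to show that $\lambda(T_k)\le CJ^{s-d+r}$.

If $t\in T_k$, there are a set $S$ of $d$ indices and a vector $\xi$ in the coordinate projection $X$ of $V_k$ onto $\mathbf R^S$ such that

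$$e^{t_j}/(2b)\le|\xi_j|\le2be^{t_j},\qquad j\in S.$$

Among the sets $I\subset S$ with $|I|=\dim X\le r$, choose one for which the functionals $x\mapsto e^{-t_i}x_i$, $i\in I$, have the largest absolute determinant on $X$. On $X$ we have $x_j=\sum_{i\in I}a_{ji}x_i$, with coefficients depending only on $k,S,I$. Cramer's rule gives the first of the following inequalities, and the bounds on $\xi$ give the second:

$$\max_{i\in I}|a_{ji}|e^{t_i}\le e^{t_j}\le4b^2r\max_{i\in I}|a_{ji}|e^{t_i},\qquad j\in S\setminus I.$$

So each of at least $d-r$ coordinates of $t$ lies in an interval of length $\log(4b^2r)$ determined by $(t_i)_{i\in I}$. Fubini's theorem and summation over the pairs $(S,I)$ finish the proof. □

When $r=1$ and $d$ is even, we need one more factor of $J$. The difficulty is that large neurons with nearly parallel directions may cancel. The next proposition separates the directions at a cost independent of their number and of the angles between them.

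Let $r=1$ and $V_k=\mathbf Rw_k$ with $|w_k|=1$. Fix an even smooth function $\beta$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$, and vanishes off $(-2,2)$. Define the measure $\alpha_k$ by

$$\hat\alpha_k(\xi)=\beta\big(|\pi_k\xi|/(3W)\big).$$

It is carried by $V_k^\perp$, where its density is a dilate of a fixed radial Schwartz function. Therefore

$$\|\alpha_k\|\le C,\qquad\|\delta_y*\alpha_k-\alpha_k\|\le CW|y|\quad(y\in V_k^\perp).\tag{3.7}$$

**Proposition 3.3.** *There are measures $\tau_k$, with norms bounded in terms of $s$ alone, such that $U:=1-\sum_k\hat\alpha_k\hat\tau_k$ satisfies $0\le U\le1$ and vanishes within distance $W$ of $V$.*

*Proof.* We may assume that the lines are distinct, taking $\tau_k=0$ for repetitions. Measure the distance between directions $v$ and $w$ by $\min|v\pm w|$. Order the directions so that each $w_k$, $k\ge2$, is as far as possible from $\{w_1,\dots,w_{k-1}\}$, and call this distance $\Delta_k$. Then $\Delta_k$ is nonincreasing, $w_1,\dots,w_k$ are $\Delta_k$-separated, and every $w_l$ is within $\Delta_k$ of one of $w_1,\dots,w_{k-1}$. Put

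$$b_1:=\hat\alpha_1,\qquad b_k(\xi):=\hat\alpha_k(\xi)\big(1-\beta(\Delta_k|\xi|/W)\big)\quad(k\ge2),$$

$$U:=\prod_k(1-b_k)=1-\sum_kb_k\prod_{l<k}(1-b_l).\tag{3.8}$$

Clearly $0\le U\le1$.

Suppose that $|\pi_l\xi|\le W$. Let $n$ be the largest index such that $n=1$ or $\Delta_n|\xi|\ge2W$. Then $b_k(\xi)=\hat\alpha_k(\xi)$ for $k\le n$. If $l\le n$, then $b_l(\xi)=1$. If $l>n$, choose $k\le n$ with $w_k$ within $\Delta_{n+1}$ of $w_l$. Then $|\pi_k\xi|\le|\pi_l\xi|+\Delta_{n+1}|\xi|\le3W$, so $b_k(\xi)=1$. In either case $U(\xi)=0$.

Suppose next that $l<k$ and $b_k(\xi)b_l(\xi)\ne0$ for some $\xi$. Then $|\xi|>W/\Delta_k$ and $|\pi_k\xi|,|\pi_l\xi|<6W$. Both $w_k$ and $w_l$ are therefore within $6\sqrt2\,\Delta_k$ of the direction of $\xi$, and so within $17\Delta_k$ of each other. By separation and comparison of volumes, at most $35^s$ indices $l<k$ have this property.

All other factors $1-b_l$ can be deleted from the $k$th term of (3.8). That term is then $\hat\alpha_k$ times a bounded number of Fourier transforms of measures of bounded norm. Their convolution is $\tau_k$. □

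**Proposition 3.4.** *Under (3.3), if $r=1$ and $d$ is even, then $m\ge cJ^d$.*

*Proof.* In (3.5) take the truncated Hilbert kernel

$$h(t):=\frac{\beta(e^Jt)-\beta(e^{2J}t)}{2Jt}.$$

It is supported in $e^{-2J}\le|t|\le2e^{-J}$, and $\int|h|=1$ by Frullani's formula. The derivatives of $h$ and $|h|$ of order at most two are $O(e^{6J})$. Hence $\|\Phi\|_\infty\le\|\hat\Phi\|_1\le Ce^{6sJ}$.

Integrating the derivative of $\hat h$ from $0$, we find

$$\hat h(u)=\frac{-i\operatorname{sgn}u}{2J}\big(H(e^{-2J}u)-H(e^{-J}u)\big),\qquad H(u):=\int_{|u|}^\infty\hat\beta .$$

Since $H,H'\in L^2$, the function $H$ is the Fourier transform of an integrable function. In a product $\hat h(au)\hat h(a'u)$, the two sign factors multiply to a constant. For all real $a,a'$, this product is therefore the Fourier transform of a measure of norm at most $CJ^{-2}$.

Let $\Phi_k$ be the image of the measure $\Phi\,d\lambda$ under orthogonal projection onto $V_k$. Its one-dimensional Fourier transform is $u\mapsto\hat\Phi(uw_k)$. Each term of (3.5) contains at least $d/2$ disjoint pairs of factors $h$, and every remaining factor has $L^1$ norm one. Thus $\|\Phi_k\|\le CJ^{-d}$.

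The projection moves each point of $\operatorname{supp}\Phi$ by a vector in $V_k^\perp$ of length $O(e^{-J})$. By (3.7),

$$\|\Phi*\alpha_k\|_1\le C\|\Phi_k\|+CWe^{-J}\le CJ^{-d}.$$

The function $\Theta:=\Phi-\sum_k\Phi*\alpha_k*\tau_k$ has Fourier transform $U\hat\Phi$, so (3.4) applies to it. Together with (3.6), this gives

$$E_{d-1}-\eta\le2\sum_k\|\Phi*\alpha_k\|_1\|\tau_k\|+o(1)\le CmJ^{-d}+o(1).\qquad\square$$

*Proof of Theorem 2.2.* Let $p$ be a multilinear polynomial of degree at most $r$ attaining $E_r$. In the original coordinates, substitute $z_j=2\chi_{[-1,1]}(x_j)-1$. Each monomial becomes a neuron of rank $r$, and the resulting network is everywhere within $E_r$ of $\chi_Q$.

Now let $\eta<E_r$, take $d=r+1$, and assume (b) with $\varepsilon$ small. If $4^{m+1}>\varepsilon^{-1/2}$ or $m>J^s$, then $m\ge cL$. Otherwise (3.3) holds, and Proposition 3.2 again gives $m\ge cL$. Hence (b) is impossible for $\varepsilon=e^{-Cm}$ with $C$ large enough. This proves (2.2), and with it the necessity of $\eta\ge E_r$. □

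*Proof of the lower bound in Theorem 2.3.* In case (a), the first condition in (3.3) always holds. If the second fails, then $m>J^s\ge J^\kappa$. Otherwise Proposition 3.2 or 3.4 gives $m\ge cJ^\kappa$. □

## 4. Implementation of products of signs

A polynomial of degree $d$ in the functions $\chi_{[-1,1]}(x_j)$ is a combination of products of at most $d$ signs. We therefore construct networks for

$$Z_d(y):=\prod_{j=1}^d\operatorname{sgn}y_j,\qquad\operatorname{sgn}0:=0.$$

**Theorem 4.1.** *Let $1\le r<d$ and $\gamma>0$, and define $\kappa$ by (2.4). For every sufficiently large integer $J$, there is a network $G$ on $\mathbf R^d$ with at most $CJ^\kappa\log J$ neurons of rank $r$ such that*

$$\int_{[-1,1]^d}\big(|Z_d-G|-\gamma\big)_+\le e^{-J/2}.\tag{4.1}$$

*For $r=1$, these neurons may be taken of the form $a\operatorname{sgn}(w\cdot y+b)$. If the form of the neurons is not prescribed, $CJ^\kappa$ of them suffice in the cases listed in Theorem 2.3(i).*

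Two observations will be useful. First, (4.1) passes from $d$ to $d-1$ if we freeze $y_d$ at a suitable point of $(0,1)$. Second, call $G$ *accurate* if $|G|\le CJ^d$ almost everywhere and $|G-Z_d|\le\gamma$ on

$$Y_J:=\{y:e^{-J}\le|y_j|\le1\text{ for all }j\}.$$

Since $[-1,1]^d\setminus Y_J$ has measure $O(e^{-J})$, an accurate network satisfies (4.1) for large $J$.

*Proof of Theorem 4.1.* We write $n:=d-1$ and use the maximum norm $|\cdot|$ on $\mathbf R^n$.

*Step I. An integral representation.* Let $g(t):=\operatorname{sgn}t$ if $d$ is odd and $g(t):=\log|t|$ if $d$ is even, with $g(0):=0$. Put

$$F(y)=F_d(y):=\sum_{z\in\{-1,1\}^d}z_1\cdots z_d\,g(z\cdot y),\qquad f(t)=f_d(t):=F(e^{t_1},\dots,e^{t_n},1).$$

The function $F$ is odd in each variable. It is also invariant under positive dilations, except possibly on the hyperplanes $z\cdot y=0$ when $d$ is even. For $y$ with nonzero coordinates, write $e^uy:=(e^{u_1}y_1,\dots,e^{u_n}y_n,y_d)$ and $v_j:=\log|y_j/y_d|$. Then

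$$F(e^uy)=Z_d(y)f(u+v)\tag{4.2}$$

for all $u$ if $d$ is odd, and for almost all $u$ if $d$ is even. On $Y_J$ we have $|v|\le J$. We claim that, with $a_0:=2^{-d-1}$,

$$\int_{\mathbf R^n}\big(e^{a_0|f|}-1\big)<\infty,\qquad I:=\int_{\mathbf R^n}f\ne0.\tag{4.3}$$

For $y=(e^{t_1},\dots,e^{t_n},1)$, let $\theta(t):=\min_z|z\cdot y|/\max_jy_j$. Pair the terms of $F$ that differ only in the sign attached to the smallest $y_j$. Since $\min y_j/\max y_j\le e^{-|t|}$, we obtain

$$|f(t)|\le2^d\log\big(1+2e^{-|t|}/\theta(t)\big).$$

For the logarithm this is the triangle inequality. For the sign, a pair can contribute only if $\theta(t)\le e^{-|t|}$, and $|f|\le2^d$ always. Consequently $e^{a_0|f|}-1\le(2e^{-|t|}/\theta)^{1/2}$.

Suppose that $|z\cdot y|\le a\max_iy_i$, with $a\le1/2$, at some point of a unit cube in $t$-space. At that point $y_j\ge\max_iy_i/(2d)$ for some $j\le n$. Throughout the cube, $z\cdot y$ is then monotone in $t_j$, with derivative comparable in size to $\max_iy_i$. By Fubini's theorem, $\{\theta\le a\}$ has measure at most $Ca$ in every unit cube. So the integrals of $\theta^{-1/2}$ over unit cubes are uniformly bounded, and the first claim follows.

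For the second claim, let $0<a<1$ and take the difference of conjugate Poisson kernels

$$k(t):=\frac1\pi\Big(\frac t{t^2+a^2}-\frac t{t^2+a^{-2}}\Big),\qquad\hat k(u)=-i\operatorname{sgn}u\,\big(e^{-a|u|}-e^{-|u|/a}\big).$$

We have $0\le\pi tk(t)\le1$, and $\pi tk(t)\to1$ for $t\ne0$ as $a\to0$. By oddness and dominated convergence,

$$\int_{\mathbf R^n}F(y_1,\dots,y_n,1)\prod_{j=1}^nk(y_j)\,dy\to(2/\pi)^nI.$$

The left side equals $2^n\int\Gamma\,k^{*n}$, where $\Gamma(t):=g(t+1)-g(t-1)$ belongs to $L^2$. The transform $\hat\Gamma(u)$ is $4\sin u/u$ for even $n$ and $-2\pi i\sin u/|u|$ for odd $n$. By Plancherel's theorem, the left side is a fixed nonzero multiple of

$$\int_0^\infty\frac{\sin u}u\big(e^{-au}-e^{-u/a}\big)^n\,du .$$

Expanding the power and using $\int_0^\infty e^{-bu}u^{-1}\sin u\,du=\arctan(1/b)$, we see that this tends to $\pi/2$. Thus $I\ne0$. We put $\gamma':=\gamma|I|/2$.

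*Step II. Even $d$ and rank one, with $O(J^d)$ neurons.* Choose $U_1,\dots,U_N$ independently and uniformly in $[-4J,4J]^n$. Put $\rho:=N/(8J)^n$ and

$$G(y):=\frac1{\rho I}\sum_{i=1}^NF(e^{U_i}y).$$

Let $I_v$ be the integral of $f$ over $v+[-4J,4J]^n$, and let $X:=\sum_if(U_i+v)-\rho I_v$. For $|a|\le a_0$, independence, the inequality $1+x\le e^x$, and (4.3) give

$$\mathbb E\,e^{aX}\le\exp\Big(\rho\int(e^{af}-1-af)\Big)\le e^{C\rho a^2}.$$

For a sufficiently small fixed $a>0$ it follows that, uniformly in $v$,

$$\mathbb E\big(|X|/\rho-\gamma'\big)_+\le\frac1{a\rho}\,\mathbb E\,e^{a|X|-a\rho\gamma'}\le\frac2{a\rho}e^{-a\rho\gamma'/2}.$$

This is at most $e^{-J}$ when $\rho$ is a large enough integer multiple of $J$.

For large $J$ we have $|I_v-I|\le\gamma'$ on $Y_J$, and $|I_v|\le\|f\|_1$ everywhere. By (4.2) and Fubini's theorem, the expectation of the integral in (4.1) is $O(e^{-J})$. Some choice of the $U_i$ therefore gives (4.1), with $2^dN=O(J^d)$ neurons.

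*Step III. Three signs, with $O(J)$ neurons of rank two.* For $d=3$, direct evaluation gives $f=-2(\chi_{\mathcal A}+\chi_{\mathcal A'})$. Here $\mathcal A$ and $\mathcal A'$ consist of the $t$ for which $(y_1,y_2,y_3)=(e^{t_1},e^{t_2},1)$ satisfies the strict and the weak triangle inequalities, respectively. This region is the amoeba of a line, whose area is computed in [13]. It has three thin infinite arms, and an arm can contain a long row of lattice points. We use a signed cubature in which such rows cancel.

Let $e_1:=(1,0)$, $e_2:=(0,1)$, $e_3:=(-1,-1)$, and let $q$ be a positive integer. On the square $\Sigma:=[-2J,2J)^2$, let $\mu_0$ give mass $q^{-2}$ to each point of $q^{-1}\mathbf Z^2$. For $j=1,2,3$, let $\mu_j$ give mass $q^{-2}J^{-1}$ to each point of $q^{-1}(\mathbf Z^2+J^{-1}\mathbf Ze_j)$ in $\Sigma$. Define

$$\mu:=\tfrac12(\mu_1+\mu_2+\mu_3-\mu_0).$$

Each of these measures gives mass $q^{-2}$ to each half-open grid cell in $\Sigma$. So $\mu$ has total mass $16J^2$, norm at most $32J^2$, and $O(q^2J^3)$ atoms. For $j=1,2,3$, both $\mu_j$ and $\mu_0$ are carried by $O(qJ)$ grid lines parallel to $e_j$.

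We claim that $q$ can be chosen, independently of $J$, so that

$$\Big|\int f(u+v)\,d\mu(u)-\int_\Sigma f(u+v)\,du\Big|\le\gamma'\qquad\text{for all }v\in\mathbf R^2.\tag{4.4}$$

We treat $\mathcal A$, since the argument for $\mathcal A'$ is identical. Translate $\Sigma$, the grid, and the measures by $v$. For $R\ge2$, and with indices taken modulo $3$, split $\mathcal A$ into the three disjoint arms $\mathcal A_j:=\{t\in\mathcal A:y_j<e^{-R}y_{j+1}\}$ and a bounded remainder.

On the remainder, only cells meeting its boundary contribute to the error. That boundary is a compact null set. For fixed $R$, this error thus tends to zero as $q\to\infty$, uniformly in $v$ and $J$.

On $\mathcal A_j$, use the unimodular coordinates $a:=\log(y_{j+2}/y_{j+1})$ and $b:=\log(y_j/y_{j+1})$. Then

$$\mathcal A_j=\{|1-e^a|<e^b,\ b<-R\}\subset\{|a|\le2e^b,\ b<-R\},$$

which has area $O(e^{-R})$. The vector $e_j$ becomes $(0,1)$, and the other two become $(1,0)$ and $(-1,-1)$.

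At most $1+4qe^{-R}$ vertical grid lines meet $\mathcal A_j$. Each meets $\mathcal A_j\cap\Sigma$ in an interval, on which the masses of $\mu_j$ and $\mu_0$ differ by at most $2q^{-2}$. Hence $|(\mu_j-\mu_0)(\mathcal A_j)|\le C/q$.

The lines of either other family cross $a=0$ at heights $b_0$ spaced $1/q$ apart. Such a line meets $\mathcal A_j$ only if $b_0<1-R$, and only where $|a|\le2e^{b_0+1}$. It thus carries mass at most $Ce^{b_0}/q+q^{-2}J^{-1}$ in $\mathcal A_j$. Summing over the $O(qJ)$ lines gives $O(e^{-R}+1/q)$. Choosing first $R$ and then $q$ proves (4.4).

By (4.2)–(4.4), the network $G(y):=I^{-1}\int F(e^uy)\,d\mu(u)$ is bounded and, for large $J$, accurate. Assign each atom of $\mu$ to one of the $O(J)$ grid lines containing it. For fixed $z$, the terms belonging to a line parallel to $e_j$ depend only on $y_j$ and on one linear combination of the other two variables. Their sum is a single neuron of rank two.

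*Step IV. Odd $d\ge3$, and ranks one and two.* For rank one, let $\mu:=\delta_0$. For rank two, let $\mu$ be the measure of Step III, constructed with $1$ in place of $\gamma'$ in (4.4), and placed in the first two coordinates of $\mathbf R^n$. Its total mass $M$ is $1$ or $16J^2$, respectively, and $\|\mu\|\le2M$.

In both cases $\varphi(t):=\int f(t+u)\,d\mu(u)$ is bounded independently of $J$. For rank two this follows from (4.2), (4.4), and the identity

$$F_d(y)=\frac12\sum_{z_3,\dots,z_d}z_3\cdots z_d\,F_3\Big(y_1,y_2,\sum_{j\ge3}z_jy_j\Big),$$

together with $F_3(y_1,y_2,0)=0$.

Choose $N:=\lceil AM^{-1}(8J)^n\log J\rceil$ points $U_i$ as in Step II, where $A\ge1$ is a constant to be fixed. Put $\rho:=NM/(8J)^n\ge A\log J$. Uniformly for $|v|\le J$,

$$\mathbb E\sum_i\varphi(U_i+v)=\rho\,(I+o(1)),\qquad\mathbb E\sum_i|\varphi(U_i+v)|\le2\rho\|f\|_1.\tag{4.5}$$

We use the following standard consequence of symmetrization and the sub-Gaussian maximal inequality [2, Chapters 2 and 11]. Suppose that, for every sample, the vector $(\phi(U_i))_{i\le N}$ takes at most $H$ values as $\phi$ runs through a uniformly bounded class. Then

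$$\mathbb E\sup_\phi\Big|\sum_i\big(\phi(U_i)-\mathbb E\phi(U_i)\big)\Big|\le2\Big(2\log(2H)\ \mathbb E\sup_\phi\sum_i\phi(U_i)^2\Big)^{1/2}.\tag{4.6}$$

Our suprema are measurable, because projections of Borel sets are Lebesgue measurable.

The vector $(\varphi(U_i+v))_{i\le N}$ is determined by the signs of $T=O(NJ^3)$ linear forms at the point $(e^{v_1},\dots,e^{v_n},1)$. Since $T$ linear forms on $\mathbf R^d$ have at most $(2T+1)^d$ sign patterns, we may take $\log(2H)\le C\log J$ for large $J$, with $C$ independent of $A$.

Let $Y:=\mathbb E\sup_{|v|\le J}\sum_i|\varphi(U_i+v)|$. Applying (4.6) to the translates of $|\varphi|$, and using (4.5) and $\varphi^2\le C|\varphi|$, we get $Y\le C\rho+C\sqrt{Y\log J}$. Hence $Y\le C\rho$. Applying (4.6) to the translates of $\varphi$ now gives

$$\mathbb E\sup_{|v|\le J}\Big|\frac1\rho\sum_i\varphi(U_i+v)-I\Big|\le CA^{-1/2}+o(1).$$

Fix $A$ so that $CA^{-1/2}<\gamma'$. By (4.2), for large $J$ some choice of the $U_i$ makes

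$$G(y):=\frac1{\rho I}\sum_i\int F(e^{U_i+u}y)\,d\mu(u)$$

accurate.

For rank one, $G$ has $2^dN=O(J^{d-1}\log J)$ sign neurons. For rank two, fix $i$ and $z$ and group the terms along lines as in Step III, with a fixed linear form in $y_3,\dots,y_d$ in place of $y_3$. This gives $O(NJ)=O(J^{d-2}\log J)$ neurons in all.

*Step V. The remaining cases.* For $r=1$ and even $d$, a network of $O(J^d\log J)$ sign neurons is obtained from Step IV in $d+1$ variables by freezing the last variable.

Let $r\ge2$. Multiplying a network by the sign of a new variable preserves its accuracy and size, and raises its rank by one. If $d-r$ is even, start from the rank-one network of Step IV in $d-r+1$ variables and multiply by $r-1$ signs. If $d-r$ is odd, start from the rank-two network in $d-r+2$ variables and multiply by $r-2$ signs. Both constructions have $O(J^{d-r}\log J)$ neurons.

Finally, let $2d\le3r$. Multiply $d-r$ networks from Step III, taken in disjoint triples of variables and with a sufficiently small tolerance, by the signs of the other $3r-2d$ variables. The product is accurate. It expands into $O(J^{d-r})$ neurons of rank $2(d-r)+(3r-2d)=r$. □

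*Proof of the upper bounds in Theorem 2.3.* Let $p$ be a multilinear polynomial of degree at most $d$ attaining $E_d$, and substitute

$$z_j=\operatorname{sgn}(1+x_j)+\operatorname{sgn}(1-x_j)-1.$$

The result is within $E_d$ of $\chi_Q$ almost everywhere. It is a fixed linear combination, with coefficients $a_i$, of products of at most $d$ signs. The arguments in each product may be written as $(1\pm x_j)/3$ with distinct $j$, and they lie in $[-1,1]$ for $x\in K$.

Take $\gamma:=(\eta-E_d)/\sum|a_i|$ and $J:=\lceil3L\rceil$. Replace each product by a network from Theorem 4.1, freezing variables if the product has fewer than $d$ factors. By the triangle inequality, the resulting network $P$ satisfies

$$\int_K\big(|\chi_Q-P|-\eta\big)_+\le Ce^{-J/2}\le\varepsilon/2$$

for small $\varepsilon$. This proves (2.5) and (i).

For (ii), use sign neurons. If $\sigma$ is bounded with limits $0$ and $1$, then $\sigma(at)-\sigma(-at)\to\operatorname{sgn}t$ pointwise and boundedly as $a\to\infty$. By dominated convergence, (2.3) holds for a $\sigma$-network with twice as many neurons. The case $\sigma(t)=t_+$ follows by applying this to $(t+1)_+-t_+$. The lower bound in (ii) holds because $\Pi_{m,\sigma}\subset\mathcal R_{m,1}$. □
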